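# A Short Proof and a Correction of the Response-Time Bound for ROS 2 Multi-threaded Executors with Reentrant Callbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobhani, Choi and Kim bounded the response time of constrained-deadline chains of reentrant callbacks on the standard ROS 2 multi-threaded executor. We give a short, self-contained proof of their bound. Its main step moves each unit of interfering work back to the earliest slot it could have occupied. This yields the workload formula without a worst-case release pattern or a case analysis of carry-in and carry-out jobs. We need two conditions on which the original argument also relies. First, the bound must not exceed the chain's deadline, and the other chains must meet their deadlines or pass the same test. Second, no processor supply may be left idle while a chain is delayed before its last callback. The second condition holds on dedicated cores but can fail under unsynchronized reservations, where we show that the published bound is false. With one extra term, which vanishes on dedicated cores, our proof covers all reservations.

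## I. Introduction

ROS 2 applications are organized as chains of callbacks, which an executor dispatches to its threads. A timing guarantee for such an application needs a bound on the time from the release of a chain to the end of its last callback. Since safety arguments depend on these bounds, their proofs should be easy to check in full.

For the standard multi-threaded executor, the central result of Sobhani, Choi and Kim [1, Theorem 1] gives such a bound whenever a demand function is smaller than the executor's supply. Their other theorems are variants of it. Its proof combines two lemmas on artificial blocking workload with a workload bound imported from global scheduling theory. Most of the work in a complete proof lies in that imported bound.

This paper proves the result from the scheduling rules alone. All callbacks are reentrant. The contributions are as follows:

- We prove the workload bound by a single packing step, for chains that do not execute past their deadlines and whose execution time is at most their period (Sec. V-A).
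- We deduce the bound of [1], with unchanged formula and general supply functions, for *strongly work-conserving* executors. These include executors on dedicated cores. The bound must be within the chain's deadline, and the other chains must meet their deadlines or pass the same test (Sec. V-B).
- We show that under general reservations the published statement is false, so no proof of it in that generality exists (Sec. IV). Under the same deadline conditions, we prove corrected bounds for general reservations and for arbitrary deadlines (Secs. V-C and V-D).

## II. Related Work

Casini et al. [2] began the response-time analysis of ROS 2 with the single-threaded executor. Jiang et al. [3] and Sobhani et al. [1] analyzed the multi-threaded one. Teper et al. [4] showed that it can starve callbacks in mutually-exclusive groups, a case that both analyses had missed. The example in Sec. IV has a different cause and uses no such groups. A recent survey is [5].

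The workload formula is due to Bertogna and Cirinei [6] and Bertogna et al. [7], who identify a densest arrangement of carry-in, body and carry-out jobs. The machine-checked proof in Prosa [8] sorts the jobs, bounds the first, last and middle ones separately, and distinguishes cases by their number. These are the closest earlier proofs of our Lemma 1. Our argument applies the familiar idea of release jitter [9] to single units of work. We have not seen the formula derived in this way.

The other ingredients are classical. Splitting time according to whether a chain executes goes back to Graham [10]. Bini et al. [11] analyzed global scheduling with one supply function per processor. Like [1], we follow Lee and Shin [12] in bounding the time until the first unit of a non-preemptive job executes. The choice of an earliest violation is also standard.

## III. Background and System Model

We use the model of [1], which has no dispatch overhead and no dropped instances. Time starts at 0, and *slot* $s$ is the interval $[s,s+1)$.

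**Chains.** The system $\Gamma$ is a finite set of chains. A chain $\Gamma_x$ has $n_x$ callbacks, with worst-case execution times (WCETs) $E_{x,1},\dots,E_{x,n_x}$, a period $T_x$ and a relative deadline $D_x$. All are positive integers. Write
$$E_x=\sum_j E_{x,j},\qquad e_x=E_{x,n_x}.$$
Except in Sec. V-D, deadlines are constrained: $E_x\le D_x\le T_x$.

Instances of $\Gamma_x$ are released at integer times at least $T_x$ apart. An instance released at $a$ has deadline $a+D_x$. Its first callback is ready at $a$, and each later callback is ready when its predecessor finishes. Callback $j$ needs between 1 and $E_{x,j}$ slots.

**Supply.** The executor $\Pi$ has $m$ threads. In each slot, a thread is either *supplied* with one unit of processor time or not supplied. Thread $k$ receives at least $sbf_k(\ell)$ units in every interval of length $\ell$. Here $sbf_k$ is continuous, nondecreasing and unbounded, with $sbf_k(0)=0$. Put
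$$sbf_\Pi=\sum_{k=1}^m sbf_k,\qquad \overline{sbf}(y)=\min\{\ell\ge0:\ sbf_k(\ell)\ge y\text{ for all }k\}.$$
Thus $\overline{sbf}$ is the pseudo-inverse used in [1], taken for the worst thread. Dedicated cores have $sbf_k(\ell)=\ell$ and $\overline{sbf}(y)=y$.

**Executors.** A callback *starts* when it executes its first slot. With reentrant callbacks, the executor obeys two rules.

- **(N) Non-preemption.** A started callback stays on its thread, and executes whenever that thread is supplied, until it finishes.
- **(W) Work conservation.** No supplied thread idles while a ready callback waits to start.

The order in which ready callbacks are chosen plays no role.

**Demand.** For an integer $\Delta\ge1$, let $L_x=\Delta+D_x-E_x$. The quantities in [1, Theorem 1] are
$$W_x(\Delta)=\Big\lfloor \frac{L_x}{T_x}\Big\rfloor E_x+\min(E_x,\ L_x\bmod T_x),\tag{1}$$
$$dbf_C(\Delta)=m(E_C-e_C)+\sum_{x\ne C}W_x(\Delta).\tag{2}$$
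That theorem asserts that if $dbf_C(\Delta)<sbf_\Pi(\Delta)$, then $\Gamma_C$ has response time at most $\Delta+\overline{sbf}(e_C-1)$.

## IV. Challenges Posed by Reservations

A callback *stalls* in a slot if it has started, is unfinished, and its thread is not supplied. Other threads may idle during a stall, and (2) does not account for the supply lost in this way.

**Example 1.** Take two threads, each with a reservation of 10 units per period of 20. The first is supplied in slots $0,9,11,12,\dots,18$ modulo 20, and the second in the remaining slots. The linear supply bound [13] used in [1] gives $sbf_\Pi(\Delta)=\Delta-20$ for $\Delta\ge20$.

Let the only chain have WCETs $(2,2,2,2,1)$, with period and deadline 40. Then $dbf_C(37)=16<17=sbf_\Pi(37)$, so the claimed bound is 37.

Release an instance at 0. Exactly one thread is supplied in each slot, so (N) and (W) force the schedule. The first four callbacks execute in slots
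$$\{0,9\},\quad\{10,19\},\quad\{20,29\},\quad\{30,39\}.$$
The response time is at least 41, and the deadline is missed. With $N$ two-unit callbacks and a long period, the claimed bound is $4N+21$ and the response time is $10N+1$. The error is therefore unbounded.

The argument in [1] charges idle supply only to slots in which the analyzed instance executes. It thus relies on the following rule.

- **(S) Strong work conservation.** If a released instance has not yet started its last callback and does not execute in a slot, then no supplied thread idles in that slot.

Given (N) and (W), rule (S) can fail only when a non-final callback stalls while another thread is supplied. Hence it holds on dedicated cores, the setting of the case study in [1]. It also holds whenever all threads are supplied in the same slots, and under any reservations if every chain has one callback.

## V. Proposed Proof

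Secs. V-A and V-B contain the whole proof of the bound. The remaining two subsections extend it.

### A. Workload of a Chain

**Lemma 1.** *Let $I=[t,t+\Delta)$ be an interval of slots, and let $E_x\le\min(D_x,T_x)$. If no instance of $\Gamma_x$ executes in $I$ at or after its deadline, then $\Gamma_x$ executes at most $W_x(\Delta)$ units in $I$.*

*Proof.* Drop the subscript $x$. An instance released at $a$ executes in at most $E$ slots of $I$, all within $[a,a+D)$. Add other slots of $[a,a+D)$ until there are exactly $E$, say $s_0<\dots<s_{E-1}$. Since $p$ of them precede $s_p$ and $E-1-p$ follow it,
$$a+p\ \le\ s_p\ \le\ a+p+(D-E).$$
Pack the instance by moving $s_p$ to $a+p$. Every unit executed in $I$ lands in
$$I^+=[\,t-(D-E),\ t+\Delta),$$
which has length $L$. So it suffices to count the pairs $(a,p)$ with $a$ a release time, $0\le p<E$ and $a+p\in I^+$.

Releases are at least $T$ apart. Hence any $T$ consecutive slots receive at most one pair for each $p$, and at most $E$ pairs in all. No slot receives two pairs, because $E\le T$. Cutting $I^+$ into $\lfloor L/T\rfloor$ pieces of length $T$ and one of length $L\bmod T$ gives (1). ∎

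### B. Response Time of Chains

**Theorem 1.** *Assume constrained deadlines and rules (N) and (S). Let $A\subseteq\Gamma$, and suppose that each $\Gamma_C\in A$ has an integer $\Delta_C\ge1$ with*
$$dbf_C(\Delta_C)<sbf_\Pi(\Delta_C),\qquad R_C:=\Delta_C+\overline{sbf}(e_C-1)\le D_C.$$
*If the chains outside $A$ meet their deadlines, then every $\Gamma_C\in A$ has response time at most $R_C$.*

*Proof.* Suppose that an instance $J$ of some $\Gamma_C\in A$, released at $t$, is unfinished at $t+R_C$. Choose $J$ with $t+R_C$ least, and let $I=[t,t+\Delta_C)$.

Every deadline before $t+R_C$ is met, by this choice for chains in $A$ and by hypothesis for the others. So Lemma 1 applies to every chain on $I$. No other instance of $\Gamma_C$ executes in $I$, since earlier ones have deadlines at most $t$, and $\Delta_C\le T_C$.

The last callback of $J$ does not start in $I$, since otherwise (N) would finish it by $t+\Delta_C+\overline{sbf}(e_C-1)$. Hence $J$ executes in at most $E_C-e_C$ slots of $I$, each carrying at most $m$ units of supply. By (S), other chains use all the supply in the remaining slots of $I$. Therefore
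$$sbf_\Pi(\Delta_C)\ \le\ m(E_C-e_C)+\sum_{x\ne C}W_x(\Delta_C)\ =\ dbf_C(\Delta_C),$$
a contradiction. ∎

**Deadline conditions.** The case $A=\{\Gamma_C\}$ gives the bound of [1, Theorem 1]. The requirement that interfering chains meet their deadlines comes from [1, Sec. V-A], where it justifies the use of $D_x-E_x$. The case $A=\Gamma$ needs no prior knowledge of schedulability.

For $A=\{\Gamma_C\}$, it is enough that $R_C\le T_C$. Indeed, $dbf_C$ does not involve $D_C$, so we may set $D_C=T_C$. This last condition cannot be dropped. On one dedicated core, take single-callback chains with $E_C=T_C=D_C=1$ and $E_x=1$, $T_x=D_x=2$. Then $dbf_C(3)=2<3$, yet the backlog of $\Gamma_C$ grows without bound under periodic releases if $\Gamma_x$ meets its deadlines.

**Computing $\Delta_C$.** Let $f(\Delta)$ be the least positive integer $\ell$ with $sbf_\Pi(\ell)>dbf_C(\Delta)$. This function is nondecreasing, and the demand inequality holds exactly when $f(\Delta)\le\Delta$. The iterates of $f$ from 1 never decrease and never exceed a solution. They therefore stop at the least solution, if one exists.

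### C. General Reservations

**Theorem 2.** *Theorem 1 holds with (W) in place of (S) if $dbf_C$ is increased by*
$$\lambda_C=(m-1)\sum_{j<n_C}\Big(\overline{sbf}(E_{C,j}-1)-(E_{C,j}-1)\Big).$$

*Proof.* Rule (S) was used only for slots of $I$ in which $J$ does not execute. Rule (W) gives the same conclusion unless a callback $j<n_C$ of $J$ stalls in the slot. Such a slot carries at most $m-1$ units of supply.

Consider the interval of length $\overline{sbf}(E_{C,j}-1)$ that follows the first slot of callback $j$. Its thread receives at least $E_{C,j}-1$ units there. So the callback finishes within this interval and stalls for at most $\overline{sbf}(E_{C,j}-1)-(E_{C,j}-1)$ slots. These slots add at most $\lambda_C$ to the supply count. ∎

The term $\lambda_C$ is zero on dedicated cores, for $m=1$, and for $n_C=1$.

### D. Chains with Arbitrary Deadlines

Now assume only $E_x\le D_x$. Keep (1) when $E_x\le T_x$, and otherwise set $W_x(\Delta)=\lceil L_x/T_x\rceil E_x$.

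**Theorem 3.** *Theorems 1 and 2 hold for arbitrary deadlines if $dbf_C(\Delta)$ is further increased by $W_C(\Delta)-\min(E_C,\Delta)$.*

*Proof.* The number of pairs counted in Lemma 1 is at most $W_x(\Delta)$ also when $E_x>T_x$, since each $p$ contributes at most $\lceil L_x/T_x\rceil$. It remains to account for the other instances of $\Gamma_C$. The pairs $(t,p)$ with $p<\min(E_C,\Delta)$ are counted and belong to $J$. So the other instances execute at most $W_C(\Delta)-\min(E_C,\Delta)$ units in $I$. ∎

In [1, Theorem 3], the ceiling formula is used for every chain and all of $E_C$ is subtracted. The subtraction is unsafe when $\Delta<E_C$. A lone callback with $E=3$, $T=2$ and $D=4$ overloads one dedicated core, yet passes that test with $\Delta=1$ and a claimed bound of 3.

## VI. Evaluation

The table compares the two proofs, including the results on which they depend.

| Step | Proof in [1] | This paper |
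|---|---|---|
| Interfering work | Lemmas 1 and 5, resting on the carry-in and carry-out analysis of [6], [7] | One packing map that treats all instances alike |
| Precedence | Lemmas 3 and 4, using artificial workload and induction | The instance executes in at most $E_C-e_C$ slots |
| Imported scheduling results | The workload bound | None |
| Deadlines of other chains | Assumed to be met | Assumed, or established in the same argument |

The main saving is in the first row. The packing map covers sporadic releases, early completions and partial overlap with the window at once. It also explains the shape of (1), which bounds the packed work in a window lengthened by the slack $D_x-E_x$.

We prove nothing here about mutually-exclusive groups or the priority-driven refinement [1, Theorem 2]. The latter also needs a correction. On two dedicated cores, take three chains in decreasing order of priority:

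- one unit callback with period 2 and deadline 1, released at odd times;
- four unit callbacks with period and deadline 8, first released at 0;
- one two-unit callback with period and deadline 2, released at even times.

For the middle chain, that test reads $6+3+1<12$ at $\Delta=6$ and gives the bound 6. But the other chains occupy both threads in every odd slot, so the response time is 7. Lower-priority blocking recurs between callbacks, an effect known from limited-preemptive scheduling [14].

## VII. Conclusion

Under strong work conservation and the stated deadline conditions, the bound of Sobhani, Choi and Kim follows from one packing step and one count of supply. Without strong work conservation the published formula can fail, and adding the supply lost during stalls repairs it. The added term assumes the worst stall at every non-final callback. Tightening it for particular reservation servers remains open.

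## References

[1] H. Sobhani, H. Choi, and H. Kim, "Timing analysis and priority-driven enhancements of ROS 2 multi-threaded executors," *RTAS*, 2023. Numbering follows Revision 1, arXiv:2408.08440, 2024.

[2] D. Casini, T. Blaß, I. Lütkebohle, and B. B. Brandenburg, "Response-time analysis of ROS 2 processing chains under reservation-based scheduling," *ECRTS*, 2019.

[3] X. Jiang et al., "Real-time scheduling and analysis of processing chains on multi-threaded executor in ROS 2," *RTSS*, 2022.

[4] H. Teper, D. Kuhse, M. Günzel, G. von der Brüggen, F. Howar, and J.-J. Chen, "Thread carefully: Preventing starvation in the ROS 2 multithreaded executor," *IEEE TCAD*, 43(11), 2024.

[5] D. Casini, J.-J. Chen, J. Li, F. Reghenzani, and H. Teper, "A survey of real-time support, analysis, and advancements in ROS 2," arXiv:2601.10722, 2026.

[6] M. Bertogna and M. Cirinei, "Response-time analysis for globally scheduled symmetric multiprocessor platforms," *RTSS*, 2007.

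[7] M. Bertogna, M. Cirinei, and G. Lipari, "Schedulability analysis of global scheduling algorithms on multiprocessor platforms," *IEEE TPDS*, 20(4), 2009.

[8] F. Cerqueira, F. Stutz, and B. B. Brandenburg, "PROSA: A case for readable mechanized schedulability analysis," *ECRTS*, 2016. See the `workload_bound` modules of Prosa v0.2.

[9] N. Audsley, A. Burns, M. Richardson, K. Tindell, and A. Wellings, "Applying new scheduling theory to static priority pre-emptive scheduling," *Software Engineering Journal*, 8(5), 1993.

[10] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell System Technical Journal*, 45(9), 1966.

[11] E. Bini, G. Buttazzo, and M. Bertogna, "The multi supply function abstraction for multiprocessors," *RTCSA*, 2009.

[12] J. Lee and K. G. Shin, "Improvement of real-time multi-core schedulability with forced non-preemption," *IEEE TPDS*, 25(5), 2014.

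[13] I. Shin and I. Lee, "Compositional real-time scheduling framework with periodic model," *ACM TECS*, 7(3), 2008.

[14] M. A. Serrano, A. Melani, M. Bertogna, and E. Quiñones, "Response-time analysis of DAG tasks under fixed priority scheduling with limited preemptions," *DATE*, 2016.
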